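# How Much Tighter? Sharp Worst-Case Rates for Learnt-Prior PAC-Bayes Bounds on the Separable SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, how small a PAC-Bayes bound for the Support Vector Machine (SVM) can be made by learning the prior on part of the $m$ training examples. We consider the worst case over distributions on the unit ball that are separable with margin $1/\sqrt N$, and posteriors whose majority vote is the unbiased SVM. Apart from the confidence term, a prior centred at the origin gives a bound of order $N\ln(m/N)/m$. We show that the bound of Ambroladze, Parrado-Hernández and Shawe-Taylor, which uses one split of the sample, keeps this order for every choice of split, prior and posterior. If the split may be selected from a family after seeing the data, the order drops to $N\sqrt{\ln(m/N)}/m$. No family of splits, priors and posteriors over unbiased hyperplanes does better. For the linear form of the PAC-Bayes inequality we find the exact order for every number of splits and every failure probability $\delta\le1/10$, both for hyperplanes and for arbitrary classifiers.

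## 1 Introduction

A Support Vector Machine (SVM) separates the training patterns by a hyperplane of maximal margin, and its error can be bounded in terms of that margin. Suppose that the patterns lie in the unit ball and are separable with margin $1/\sqrt N$. For sample size $m$ and confidence $1-\delta$, write
$$\Lambda=\ln(m/N),\qquad L=\ln(1/\delta).$$

The PAC-Bayes bound with a Gaussian prior at the origin [11, 12] has order $(N\Lambda+L)/m$. The factor $\Lambda$ is necessary in bounds that hold for all large margin hyperplanes [7, 13]. The SVM itself does better: its error is $O((N+L)/m)$, as stated in [9] and proved by an independent argument in [10].

Ambroladze, Parrado-Hernández and Shawe-Taylor [1] proposed to centre the prior on an SVM trained on part of the sample, and to evaluate the bound on the rest. They observed tighter bounds and left open how many patterns the prior should receive. The method was developed further in [20] and is now widely used [21]. Dziugaite et al. [5] showed that splitting can beat even a distribution-dependent prior, for a learner that depends on the order of the examples. Foong et al. [6] compared PAC-Bayes bounds with test set bounds. The limitations of PAC-Bayes proved in [8, 15] concern convex optimisation and threshold functions. To our knowledge, the margin rate attainable with learnt priors has not been determined.

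The aim of this paper is to determine it. We allow $M$ candidate splits, any priors, and any posterior whose majority vote is the SVM. This last property is what transfers the bound from the stochastic classifier to the SVM in [1, 12]. For $N\ge16$, $m\ge8N$ and $\delta\le1/10$, the best worst-case value of the PAC-Bayes bound, in its linear form, has order
$$\varepsilon=\frac{N\sqrt{A\min\{A,\rho\}}+L}{m},\qquad \rho=\max\Big\{1,\frac{L}{\ln(eM)}\Big\}.\tag{1}$$
Here $A=\Lambda$ for posteriors over unbiased hyperplanes, and $A=\min\{\Lambda,L\}$ for posteriors over arbitrary classifiers. The bound is a random variable, and both sides of (1) are proved to hold with probability at least $3/4$. Table 1 shows the extreme cases.

| Splits | Unbiased hyperplanes | Arbitrary classifiers |
|---|---|---|
| One | $N\sqrt{\Lambda\ell}$ | $N\ell$ |
| Any number | $N\sqrt\Lambda$ | $N\sqrt\ell$ |

Table 1: Order of $m\varepsilon-L$, with $\ell=\min\{\Lambda,L\}$. The prior at the origin gives $N\Lambda$.

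For hyperplanes, therefore, learning the prior removes a factor $\sqrt\Lambda$ and no more, and spherical Gaussians are optimal. The bound of [1] has an extra logarithm in its confidence term, and we show that with one split it gains only a constant factor in the worst case.

The key to the square root is a trade-off. A sample can contain about $N/\xi$ patterns that each move the SVM by $\xi$. Arranging for the prior to see them costs about one nat each. Leaving them to the divergence costs about $\Lambda\xi^2$ each. The two costs agree at $\xi=\Lambda^{-1/2}$.

Several tools are borrowed. The choice among unions of blocks comes from Bousquet et al. [2]. Sampling support vectors according to their multipliers is Maurey's method [22], and it is related to coresets for the SVM [4]. Our hard distribution has one signal coordinate and high-dimensional noise, like those of [5, 18]. Hypercontractivity plays a role similar to the one it has in lower bounds for hashing [17].

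The paper is organised as follows. Section 2 reviews the PAC-Bayes bound with learnt priors. Section 3 constructs splits and priors that attain (1). Section 4 proves the lower bounds and applies them to the bound of [1] and to the size of the split. Section 5 gives the conclusions.

## 2 PAC-Bayes Bound with learnt priors

We identify patterns with their feature vectors, which lie in the unit ball of a Euclidean space of any finite dimension. The sample $S$ consists of $m$ independent pairs $(x_i,y_i)\sim D$ with $y_i\in\{-1,1\}$, and we put $z_i=y_ix_i$. A vector $w$ defines the unbiased classifier $\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$. The true error of a classifier $c$ is $c_D$. For a distribution $Q$ over classifiers, $Q_D=\mathbb E_{c\sim Q}\,c_D$, and $\hat Q_T$ is the corresponding error rate on the examples with indices in $T$.

For $R\subseteq\{1,\dots,m\}$, let $w_R$ be the shortest vector with $\langle w_R,z_i\rangle\ge1$ for all $i\in R$, or $0$ if there is none. The hard-margin SVM $w_S$ uses all the indices. On a separable sample, the optimality conditions give multipliers with
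$$w_S=\sum_i\alpha_iz_i,\qquad \alpha_i\ge0,\qquad \sum_i\alpha_i=\|w_S\|^2 .$$
The soft-margin SVM $w^C$ minimises $G_C(w)=\frac12\|w\|^2+C\sum_i(1-\langle w,z_i\rangle)_+$, and $w^\infty=w_S$.

**Definition (Separable distribution)** $D$ is *$N$-separable* if some $w$ with $\|w\|^2\le N$ satisfies $y\langle w,x\rangle\ge1$ almost surely.

Throughout, $N\ge16$, $m\ge8N$ and $\delta\le1/10$, so that $\Lambda,L>2$. The symbols $O$ and $\Omega$ hide absolute constants.

**Definition (Voting posterior)** $Q$ *votes for* $w$ if $Q\{c:c(x)=\operatorname{sign}\langle w,x\rangle\}\ge1/2$ for every $x$ in the unit ball.

The true error of $w$ is then at most $2Q_D$. Every Gaussian $\mathcal N(\mu w,I)$ with $\mu>0$ votes for $w$. We consider two settings. In the *linear setting* the classifiers are unbiased hyperplanes, and $A=\Lambda$. In the *general setting* they form any measurable family, and $A=\min\{\Lambda,L\}$.

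**Definition (Split scheme)** A *split scheme* is a countable list of triples $(T_j,P_j,\pi_j)$, fixed before the sample is drawn. Each *held-out set* $T_j\subseteq\{1,\dots,m\}$ is non-empty. The prior $P_j$ is a measurable function of the examples outside $T_j$. The weights $\pi_j$ are positive and sum to at most one. The scheme has *at most $M$ splits* if there are at most $M$ distinct sets $T_j$.

The construction of [1] has one split and a list of scalings of the prior. The bounds attached to a scheme come from the following result, where $\mathrm{kl}$ is the divergence between Bernoulli distributions.

**Theorem 2.1 (PAC-Bayes Bound [3, 11, 16])** Fix a prior $P$ and draw $k$ examples, on which $Q$ has error rate $\hat Q$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q$:
$$Q_D\le2\hat Q+2\,\frac{\mathrm{KL}(Q\|P)+\ln\frac1\delta}{k},\qquad\quad \mathrm{kl}(\hat Q\|Q_D)\le\frac{\mathrm{KL}(Q\|P)+\ln\frac{k+1}\delta}{k}.$$

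For a split scheme, define the *complexity* and the *linear bound*
$$K_j(Q)=\frac{\mathrm{KL}(Q\|P_j)+\ln(1/\pi_j)+L}{|T_j|},\qquad U_j(Q)=2\hat Q_{T_j}+2K_j(Q).$$
The form used in [1] is
$$\tilde U_j(Q)=\max\{q:\mathrm{kl}(\hat Q_{T_j}\|q)\le\tilde K_j(Q)\},\qquad \tilde K_j(Q)=K_j(Q)+\frac{\ln(|T_j|+1)}{|T_j|}.$$
Apply Theorem 2.1 conditionally on the examples outside $T_j$, with $\delta\pi_j$ in place of $\delta$, and take a union bound. With probability at least $1-\delta$ we get $Q_D\le U_j(Q)$ for all $j$ and $Q$. The same holds for $\tilde U_j$.

For $q\ge\hat q$ we have $(1-1/e)q-\hat q\le\mathrm{kl}(\hat q\|q)\le-\ln(1-q)$. Hence
$$1-e^{-\tilde K_j(Q)}\le\tilde U_j(Q)\le2\hat Q_{T_j}+2\tilde K_j(Q).\tag{2}$$

Finally, let $R$ be the complement of $T_j$ and suppose that $S$ is separable. Take $Q=\mathcal N(\mu w_S,I)$ and $P_j=\mathcal N(\mu w_R,I)$. Let $\tilde F$ be the standard normal tail. Each training pattern is misclassified with probability at most $\tilde F(\mu)\le\frac12e^{-\mu^2/2}$, so
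$$U_j(Q)\le e^{-\mu^2/2}+\frac{\mu^2\|w_S-w_R\|^2+2\ln(1/\pi_j)+2L}{|T_j|}.\tag{3}$$
With $R=\emptyset$, $\pi_j=1$, $\mu^2=2\Lambda$ and $\|w_S\|^2\le N$, this is the standard margin bound
$$U_j(Q)\le\frac{3N\Lambda+2L}{m}.\tag{4}$$

## 3 Choosing a split for the PAC-Bayes Bound

The bound holds for all $j$ at once, so the split may be chosen after the SVM has been trained. By (3), we want $w_R$ close to $w_S$. The next lemma shows that it is enough for $R$ to carry an unbiased estimate of the multipliers.

**Lemma 3.1 (Distance to the prior)** Fix a separable sample. Let $R$ be a random set of indices. Let $\beta_i\ge0$ be random weights that vanish outside $R$ and satisfy $\mathbb E\beta_i=\alpha_i$. With $v=\sum_i\beta_iz_i$,
$$\mathbb E\|w_S-w_R\|^2\le\mathbb E\|v-w_S\|^2 .$$

**Proof** The vector $w_R$ is the projection of the origin on a convex set that contains $w_S$. Hence $\|w_S-w_R\|^2\le\|w_S\|^2-\|w_R\|^2$. Moreover,
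$$\|w_R\|^2\ge2\langle w_R,v\rangle-\|v\|^2\ge2\sum_i\beta_i-\|v\|^2 .$$
Since $\mathbb E\sum_i\beta_i=\|w_S\|^2$ and $\mathbb Ev=w_S$, taking expectations gives
$$\mathbb E\|w_S-w_R\|^2\le\mathbb E\|v\|^2-\|w_S\|^2=\mathbb E\|v-w_S\|^2.\qquad\blacksquare$$

Our first scheme needs no knowledge of the margin. For each integer $1\le n\le m/2$, fix $2n$ disjoint blocks of $\lfloor m/2n\rfloor$ indices, and put $\mu_n^2=2\ln(m/n)$. Every union of $n$ of these blocks is a held-out set, with prior $\mathcal N(\mu_nw_R,I)$ and weight $8^{-n}$. The weights sum to at most $\sum_n2^{-n}\le1$.

**Theorem 3.2 (Selected Prior PAC-Bayes Bound)** For every separable sample and every $1\le n\le m/2$, this scheme has a triple $j$ such that $Q=\mathcal N(\mu_nw_S,I)$ satisfies
$$U_j(Q)\le\frac1m\Big(\frac{8\|w_S\|^4\ln(m/n)}{n}+18n+8L\Big).$$
If $\|w_S\|^2\le N$, the choice $n=\lceil N\sqrt\Lambda\,\rceil$ gives $U_j(Q)\le(27N\sqrt\Lambda+8L)/m$.

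**Proof** Draw $n$ indices independently, with probabilities $\alpha_i/\|w_S\|^2$. Let $\beta_i$ be $\|w_S\|^2/n$ times the number of draws of $i$. The drawn indices meet at most $n$ blocks. Let $T_j$ be the union of $n$ other blocks, so that $|T_j|\ge m/4$.

The vector $v$ is an average of $n$ independent vectors with mean $w_S$ and norm at most $\|w_S\|^2$. By Lemma 3.1, some outcome has $\|w_S-w_R\|^2\le\|w_S\|^4/n$. Substitution in (3) gives the first claim, since $1+8\ln8<18$.

For the second claim, note that $N\le n\le1.05N\sqrt\Lambda\le m/2$. ∎

The proof is constructive. The bound holds in expectation over the draw, and each draw requires the training of one further SVM. By (2), the theorem also holds for $\tilde U_j$, with $L$ replaced by $\ln\frac{m+1}\delta$.

When few splits are allowed, it pays to hold out less data.

**Lemma 3.3 (Few candidate splits)** Let $s,k$ be positive integers with $2sk\le m$, and fix $s$ disjoint blocks of $k$ indices. Let $D$ be $N$-separable. With probability at least $3/4$, some union $T$ of more than $s/2$ of these blocks, with complement $R$, satisfies
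$$\|w_S-w_R\|^2\le2^{11}s\,(Nk/m)^2 .$$

**Proof** Extend the blocks to $B=\lfloor m/k\rfloor\ge2s$ disjoint blocks of size $k$. The blocks are identically distributed and independent. We may therefore fix the sample and replace the given blocks by a uniformly random set $V$ of $s$ blocks.

Let $a_l$ and $v_l$ be the sums of $\alpha_i$ and of $\alpha_iz_i$ over block $l$. Then $\|v_l\|\le a_l$ and $\sum_la_l\le N$. Call a block *light* if $a_l\le16N/B$. At most $B/16$ blocks are not light. By Markov's inequality, $V$ contains more than $s/2$ light blocks with probability at least $7/8$. Let $T$ be the union of the light blocks in $V$.

Put $\theta=s/B\le1/2$. Set $\beta_i=0$ on $T$, $\beta_i=\alpha_i/(1-\theta)$ on the other light blocks, and $\beta_i=\alpha_i$ elsewhere. Then $\mathbb E\beta_i=\alpha_i$ and
$$v-w_S=\frac1{1-\theta}\sum_{l\text{ light}}\big(\theta-\mathbf 1\{l\in V\}\big)v_l .$$
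The indicators have variance $\theta(1-\theta)$ and pairwise covariance $-\theta(1-\theta)/(B-1)$. Therefore
$$\mathbb E\|v-w_S\|^2\le\frac{\theta}{1-\theta}\,\frac B{B-1}\sum_{l\text{ light}}a_l^2\le\frac{64sN^2}{B^2}\le2^8s\,(Nk/m)^2 .$$
Lemma 3.1 and Markov's inequality give the claimed distance, except with a further probability of $1/8$. ∎

**Theorem 3.4 (Bound for $M$ splits)** Fix $m,N,\delta,M$ and either setting, and let $\varepsilon$ be as in (1). There is a scheme with at most $M$ splits that has the following property. For every $N$-separable $D$, with probability at least $3/4$, some $j$ and some posterior $Q$ voting for $w_S$ satisfy $U_j(Q)=O(\varepsilon)$. In the linear setting the priors and the posterior are spherical Gaussians.

**Proof** Let $s=\min\{\lfloor L\rfloor,\lfloor\log_2(M+1)\rfloor\}$. Since $\ln(eM)\le3\lfloor\log_2(M+1)\rfloor$, we have
$$2^s-1\le M,\qquad s\le L,\qquad L/s\le3\rho .$$
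Given $s$ blocks of size $k$, take all their non-empty unions as held-out sets, each with weight $2^{-s}$. Then $\ln(1/\pi_j)+L\le2L$, and the set found in Lemma 3.3 has size at least $sk/2$. We use two kinds of prior.

*Gaussian priors.* Take $\mu^2=2\Lambda$ and $k=\lfloor\min\{m/2s,\ (m/N)\sqrt{\rho/\Lambda}\}\rfloor$. By (3) and Lemma 3.3,
$$U_j(Q)=O\Big(\frac Nm+\frac{\Lambda N^2k}{m^2}+\frac L{sk}\Big)=O\Big(\frac{N\sqrt{\Lambda\rho}+L}{m}\Big).\tag{5}$$

*Two-point priors.* Take $k=\lfloor\min\{m/2s,\ m/(100N\sqrt s)\}\rfloor$. Lemma 3.3 then gives $\|w_S-w_R\|<1/2$. Let $Q=P_j$ be uniform on the two classifiers $\operatorname{sign}(\langle w_R,x\rangle\pm\frac12)$. At each $x$ in the unit ball, at least one of them agrees with $w_S$. Both are correct on the whole sample. Thus $Q$ votes for $w_S$, and
$$U_j(Q)\le\frac{8L}{sk}=O\Big(\frac{N\sqrt{L\rho}+L}{m}\Big).\tag{6}$$

If $k=0$ in either construction, the fraction on the right of (5) or (6) is at least $1/100$. In that case (4), which is $O(1+L/m)$, already attains it.

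In the linear setting, use the better of (4) and (5). In the general setting, use the best of (4), (5) and (6). Since $\rho\le L$, this gives (1) in both settings. The choice depends only on $m,N,\delta,M$. ∎

## 4 Lower bounds

We now show that these orders cannot be improved. In this section the scheme may be designed with full knowledge of $D$.

Fix $\xi\in(0,1/4]$ and put
$$\nu=\frac2{\sqrt N},\qquad p=\frac N{400\,\xi m}.$$
We assume $p\le1/100$. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^d$. Define $u(g)=g/(2\sqrt d)$ if $\|g\|^2\le3d$, and $u(g)=0$ otherwise.

To draw an example from $D_\xi$, draw independently a uniform label $y$, a vector $g\sim\Gamma$ and a type from Table 2. Then set $x=yz\in\mathbb R^{1+d}$.

| Type | Probability | $z$ |
|---|---|---|
| anchor | $1/2-p$ | $(\nu,\,0)$ |
| bulk | $1/2$ | $(\nu,\,u(g))$ |
| rare | $p$ | $((1-\xi)\nu,\,u(g))$ |

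Table 2: The distribution $D_\xi$.

We have $\|x\|^2\le1/4+3/4=1$. The vector $(\sqrt N,0)$ shows that $D_\xi$ is $N$-separable. The anchors fix the first coordinate of the SVM. Each rare pattern moves the SVM by about $2\xi$ in a new direction. The bulk prevents the posterior from hiding these moves in noise.

We use the following form of Nelson's hypercontractive inequality [19]. If $h,g'\sim\Gamma$ are independent, $Z\subseteq\mathbb R^d$ is measurable, $0<\kappa<1$ and $q=1+\kappa^{-2}$, then
$$\mathbb E_h\Big[\Pr\nolimits_{g'}\big(-\kappa h+\sqrt{1-\kappa^2}\,g'\in Z\big)^q\Big]\le\Gamma(Z)^{q/2}.\tag{7}$$

Write $n_T$ for the number of rare examples with indices in $T$.

**Lemma 4.1 (Cost of a held-out rare pattern)** Let $d$ be large enough in terms of $m,N,\xi$. Fix a setting and a split scheme. With probability at least $0.91$ over $S\sim D_\xi^m$, the following hold for all $C\in[1,\infty]$.

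(i) The true error of $w^C$ is at most $e^{-d/2N}$.

(ii) Let $Q$ vote for $w^C$ and satisfy $Q_D\le\frac1{512}\sqrt{N/m}$. Then
$$|T_j|\,K_j(Q)\ge\frac{\Lambda\,\xi^2n_{T_j}}{128}.$$
This holds for every $j$ in the linear setting, and for every $j$ with $\xi^2n_{T_j}\ge16$ in the general setting.

**Proof** *Step 1: locating the SVM.* Let $n$ be the number of rare examples, and put $\tau=\xi^2/(300N)$. Let $\mathcal G$ be the event that

- $n\le N/(16\xi)$;
- there are at least $N/4$ anchors;
- $\big|\langle g_i,g_l\rangle/4d-\frac14\mathbf 1\{i=l\}\big|\le\tau/m$ for all $i,l\le m$.

The first condition fails with probability at most $0.04$, by Markov's inequality. The second fails with probability at most $e^{-50}$, by Hoeffding's inequality and $m\ge8N\ge128$. The third fails with probability tending to zero as $d\to\infty$. So $\Pr(\mathcal G)\ge0.95$ for large $d$. On $\mathcal G$ we have $u(g_i)=g_i/(2\sqrt d)$ for all $i$.

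On $\mathcal G$, define weights $\alpha_i^\circ$ as follows. Rare examples get $4\xi$ and bulk examples get $0$. The anchors share the total $N/4-4\xi(1-\xi)n$ equally. All weights lie in $[0,1]$, and their sum is $a=N/4+4\xi^2n\le N/2$. Moreover,
$$w^\circ:=\sum_i\alpha_i^\circ z_i=(1/\nu,\ b),\qquad b=4\xi\sum_{i\text{ rare}}u(g_i).$$
The third condition gives $|\langle w^\circ,z_i\rangle-1|\le\tau$ for every $i$. Hence $\|w^\circ\|^2\le(1+\tau)a\le N$, and $w^\circ/(1-\tau)$ has no hinge loss.

Since $\alpha_i^\circ\le C$, every $w$ satisfies
$$G_C(w)\ge\tfrac12\|w\|^2+\sum_i\alpha_i^\circ(1-\langle w,z_i\rangle)=\tfrac12\|w-w^\circ\|^2-\tfrac12\|w^\circ\|^2+a .$$
Combining this with $G_C(w^C)\le G_C(w^\circ/(1-\tau))$ yields
$$\|w^C-w^\circ\|^2\le a\big[(1+\tau)\big(1+(1-\tau)^{-2}\big)-2\big]\le3N\tau=(\xi/10)^2.\tag{8}$$
By (8), $w^C$ can err on a new example only if $\langle b,u(g)\rangle\le-1/2$. As $\|b\|^2\le N$, this has probability at most $e^{-d/2N}$, which proves (i).

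*Step 2: a direction that the prior cannot see.* Fix $j$ and write $T=T_j$. Claim (ii) is trivial if $n_T=0$, so assume $n_T\ge1$ and put
$$h=\frac1{\sqrt{n_T}}\sum_{i\in T\text{ rare}}g_i,\qquad \bar h=\frac h{2\sqrt d},\qquad\omega=\xi\sqrt{n_T}.$$
Conditionally on all the types and on the examples outside $T$, the prior $P_j$ and the number $\omega$ are fixed, while $h\sim\Gamma$. On $\mathcal G$,
$$\|\bar h\|^2\le\tfrac14+\tau,\qquad\langle b,\bar h\rangle\ge(1-4\tau)\omega\ge0.9\,\omega.\tag{9}$$

Put $\eta=e^{-\Lambda/2}/64$, and call $c$ *accurate* if $c_D\le\eta$. A posterior as in (ii) has $Q_D\le\eta/8$, so it gives mass at least $7/8$ to accurate classifiers. Let $Z_c=\{g:c(\nu,u(g))=-1\}$. Positive bulk examples have probability $1/4$, so $\Gamma(Z_c)\le4\eta$ for accurate $c$.

In each setting we construct a set $E$ of classifiers, depending on the sample only through $(\omega,h)$, with two properties:

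(a) on $\mathcal G$, every posterior as in (ii) has $Q(E)\ge1/8$;

(b) every fixed classifier $c$ has $\Pr_{h\sim\Gamma}(c\in E)\le e^{-\Lambda\omega^2/16}$.

*Step 3: the linear setting.* Write weight vectors as $v=(v_0,v_1)\in\mathbb R\times\mathbb R^d$. Put $x^*=(\nu\omega/2,\,-\bar h)$, and let $E$ be the set of accurate $v$ with $\langle v,x^*\rangle<0$.

On $\mathcal G$, (9) gives $\langle w^\circ,x^*\rangle\le-0.4\,\omega$ and $\|x^*\|\le\omega/4+0.6$. By (8) and $\xi\le\min\{\omega,1/4\}$, replacing $w^\circ$ by $w^C$ changes the inner product by less than $0.1\,\omega$. So $\langle w^C,x^*\rangle<0$. The voting condition, applied to a positive multiple of $x^*$ in the unit ball, gives $Q(E)\ge1/2-1/8$. This proves (a).

For (b), fix an accurate $v$, and take $d$ so large that $\Gamma(\|g\|^2>3d)\le\eta$. Then
$$\Gamma\big\{g:\nu v_0+\langle v_1,g\rangle/(2\sqrt d)<0\big\}\le5\eta<1/2 .$$
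If $v_1=0$, this forces $v_0\ge0$, and so $v\notin E$. Otherwise put $t=2\sqrt d\,\nu v_0/\|v_1\|$. Then $\tilde F(t)\le5\eta$, and in particular $t>0$.

The inequality $(t+r)^2\le2t^2+2r^2$, integrated over $r\ge0$ against the normal density, gives $\tilde F(t)\ge e^{-t^2}/3$. Hence $t^2\ge\ln\frac1{15\eta}\ge\Lambda/2$, and
$$\Pr\nolimits_h(v\in E)=\tilde F(\omega t/2)\le e^{-\omega^2t^2/8}\le e^{-\Lambda\omega^2/16}.$$

*Step 4: the general setting.* Here $\omega\ge4$. Put $\kappa=2/\omega$. For an independent $g'\sim\Gamma$, let
$$\tilde g=-\kappa h+\sqrt{1-\kappa^2}\,g',\qquad f_c(h)=\Pr\nolimits_{g'}(\tilde g\in Z_c).$$
Let $E$ be the set of accurate $c$ with $f_c(h)\ge1/4$.

Fix a sample in $\mathcal G$. For $d$ large in terms of $N$, with probability at least $0.9$ over $g'$ we have $\|g'\|^2\le3d/2$ and $|\langle b,g'\rangle|\le0.2\sqrt d$. In that case $\|\tilde g\|^2\le\|h\|^2+\|g'\|^2\le3d$. By (9), the pattern $\tilde x=(\nu,u(\tilde g))$ then satisfies
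$$\langle w^\circ,\tilde x\rangle\le1-0.9\,\kappa\omega+0.1=-0.7 .$$
By (8), $w^C$ classifies $\tilde x$ as $-1$. The voting condition and Fubini's theorem give $\mathbb E_{c\sim Q}f_c(h)\ge0.45$. Since $f_c\le1$, it follows that $Q\{f_c(h)\ge1/4\}\ge1/4$. Removing the inaccurate classifiers leaves $Q(E)\ge1/8$, which is (a).

For (b), apply Markov's inequality and (7) with $q=1+\omega^2/4$. For accurate $c$,
$$\Pr\nolimits_h\big(f_c(h)\ge\tfrac14\big)\le4^q(4\eta)^{q/2}=e^{-\Lambda q/4}\le e^{-\Lambda\omega^2/16}.$$

*Step 5: the divergence.* By (b) and Fubini's theorem, the conditional expectation of $P_j(E)$, under the conditioning of Step 2, is at most $e^{-\Lambda\omega^2/16}$. Apply Markov's inequality and a union bound. Except with probability $0.04$, all the indices $j$ under consideration satisfy
$$P_j(E)\le\frac{25}{\pi_j}\,e^{-\Lambda\omega^2/16}.$$
On the intersection of this event with $\mathcal G$, data processing and (a) give
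$$\mathrm{KL}(Q\|P_j)\ge Q(E)\ln\frac1{P_j(E)}-\ln2\ge\frac{\Lambda\omega^2}{128}-\frac18\ln\frac{25}{\pi_j}-\ln2 .$$
Adding $\ln(1/\pi_j)+L$ proves (ii), because $L\ge\frac18\ln25+\ln2$. ∎

A scheme could still try to select a held-out set with few rare patterns. The next proof charges it for that selection.

**Theorem 4.2 (Lower bound for $M$ splits)** Fix $m,N,\delta,M$ and either setting, and let $\varepsilon$ be as in (1). There is an $N$-separable distribution, in sufficiently high dimension, with the following property. For every scheme with at most $M$ splits, with probability at least $0.87$,
$$\max\{Q_D,\,K_j(Q)\}\ge2^{-20}\varepsilon\tag{10}$$
for all $j$, all $C\in[1,\infty]$ and all $Q$ voting for $w^C$. Consequently, with probability at least $3/4$, all these satisfy $U_j(Q)\ge2^{-20}\varepsilon$. The true error of $w^C$ on the same event can be made smaller than any prescribed positive number.

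**Proof** Use $D_\xi$ with $\xi=\frac14\sqrt{\min\{A,\rho\}/A}$. Then $\xi\ge1/(4\sqrt\Lambda)$, so $p\le N\sqrt\Lambda/(100m)\le1/100$.

For each distinct held-out set $T$, put
$$\sigma_T=\frac1{2M}+\frac12\sum_{j:T_j=T}\pi_j .$$
These numbers sum to at most one. Call $T$ *large* if $p|T|\ge8\ln(25/\sigma_T)$. The Chernoff bound gives $\Pr(n_T<p|T|/2)\le e^{-p|T|/8}$. So, except with probability $0.04$, every large $T$ has $n_T\ge p|T|/2$. Intersect this event with that of Lemma 4.1.

We always have $K_j(Q)\ge L/m$. If $Q_D>\frac1{512}\sqrt{N/m}$, then $Q_D\ge N\Lambda/(512m)$ and (10) follows. Otherwise we claim that $K_j(Q)\ge pA\xi^2/256$. There are three cases for $T=T_j$.

1. *$T$ is not large.* Put $\lambda=\ln(1/\pi_j)$. Then $\ln(25/\sigma_T)\le4+\min\{\lambda,\ln M\}$, and
$$K_j(Q)\ge\frac{\lambda+L}{|T|}\ge\frac{p\,(\lambda+L)}{8(4+\min\{\lambda,\ln M\})}\ge\frac{p\rho}{32}.$$
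This suffices, since $A\xi^2\le\rho$.

2. *$T$ is large and Lemma 4.1(ii) applies.* Then $K_j(Q)\ge p\Lambda\xi^2/256$, and $\Lambda\ge A$.

3. *$T$ is large, the setting is general, and $\xi^2n_T<16$.* Then $|T|\le2n_T/p<32/(p\xi^2)$. Hence $K_j(Q)\ge L/|T|\ge pL\xi^2/32$, and $L\ge A$.

The claim follows. Since
$$\frac{pA\xi^2}{256}=\frac{N\sqrt{A\min\{A,\rho\}}}{409600\,m},$$
it gives (10) when combined with $K_j(Q)\ge L/m$.

The statement about $U_j$ holds because $U_j\ge K_j$ always, and $U_j\ge Q_D$ except with probability $\delta\le0.1$. The last statement is Lemma 4.1(i). ∎

Theorems 3.4 and 4.2 together prove (1). Inequality (10) involves only the true error and the complexity, so it also applies to the form of the bound used in [1].

**Corollary 4.3 (Limit of the Prior PAC-Bayes Bound)** For all $m,N,\delta,M$ there is an $N$-separable distribution on which every scheme with at most $M$ splits satisfies, with probability at least $3/4$,
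$$\tilde U_j(Q)\ge2^{-22}\,\frac{N\Lambda}{m\sqrt{\min\{\Lambda,\ln(eM)\}}}$$
for all $j$, all $C\in[1,\infty]$ and all posteriors $Q$ over arbitrary classifiers that vote for $w^C$.

**Proof** Put $\theta=\min\{\Lambda,\ln(eM)\}$ and $t=2^{-21}N\Lambda/(m\sqrt\theta)$, so that $t\le1$. Apply (10) in the general setting, with $L+\Lambda/2$ in place of $L$, and write $K_j'$ for the resulting complexity. The new parameters satisfy $A\ge\Lambda/2$ and $\min\{A,\rho\}\ge\Lambda/(2\theta)$. Thus $\max\{Q_D,K_j'(Q)\}\ge t$ with probability at least $0.87$.

If $|T_j|\ge\sqrt{m/N}$, then $\tilde K_j\ge K_j'$. Otherwise $\tilde K_j\ge1/|T_j|\ge\sqrt{N/m}\ge t$. In both cases $\max\{Q_D,\tilde K_j(Q)\}\ge t$. By (2) and the validity of $\tilde U_j$, we get $\tilde U_j(Q)\ge1-e^{-t}\ge t/2$, except with a further probability of $\delta$. ∎

Corollaries 3.1 and 3.3 of [1] have $M=1$. Their worst-case value is therefore $\Omega(N\Lambda/m)$, whatever the number of patterns given to the prior and whatever the scalings. At fixed confidence this is the order already given by the prior at the origin. To gain a large factor $G$ in this form of the bound, $\exp(\Omega(G^2))$ splits are needed.

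With the linear bound, one split does help, provided that it has the right size.

**Corollary 4.4 (Size of the held-out set)** Consider the linear setting with one held-out set of size $k$. There is an $N$-separable distribution on which every such scheme satisfies, with probability at least $3/4$,
$$U_j(Q)=\Omega\Big(\frac Lk+\frac{N\Lambda}m\min\Big\{1,\frac{kN}m\Big\}\Big)$$
for all $j$ and all $Q$ voting for $w_S$. For $k\le m/N$, Gaussian priors and posteriors attain this order on every $N$-separable distribution, with probability at least $3/4$.

**Proof** We always have $U_j\ge L/k$. This settles $k<2600$, because $N\Lambda/m\le1$.

For larger $k$, use $D_\xi$ with $\xi=\min\{1/4,\ Nk/(10400m)\}$. Then $p=\max\{N/(100m),\,26/k\}\le1/100$. Also $n_T\ge pk/2$, except with probability $e^{-26/8}<0.04$. By Lemma 4.1, either $Q_D\ge N\Lambda/(512m)$ or
$$K_j(Q)\ge\frac{p\Lambda\xi^2}{256}=\frac{\xi N\Lambda}{102400\,m}.$$
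We conclude as in Theorem 4.2.

The upper bound is (3) with $\mu^2=2\Lambda$ and Lemma 3.3 with $s=1$, noting that $N/m\le L/k$. ∎

This gives a worst-case answer to the question in [1] about the number of patterns. For $L\le\Lambda$, the best held-out size has order $(m/N)\sqrt{L/\Lambda}$, so almost all the data should go to the prior. Holding out half of the sample or more, as in the experiments of [1], leaves the worst case at $\Omega(N\Lambda/m)$.

## 5 Conclusions and further research

We have determined the worst-case order of split-sample PAC-Bayes bounds for the unbiased SVM on separable data, for posteriors that vote for the SVM. With posteriors over unbiased hyperplanes, learning the prior reduces the factor $\ln(m/N)$ to its square root and no further. The same holds for arbitrary classifiers when $\delta\le N/m$. The upper bounds do not improve on the error bound of [10]. They show what the method can certify, and the lower bounds show that it falls short of that error bound whenever $\Lambda$ is large and $L\ll N\sqrt\Lambda$, in the cases just named.

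The lower bounds are worst-case statements in high dimension, and their constants have not been optimised. They are consistent with the gains that [1] reports on benchmark data.

Three cases remain open. Our schemes select one split, whereas the posterior could also randomise over splits, as in sample-compressed Gibbs classifiers [14]. The lower bound does not cover this, nor does it cover ways of passing from $Q$ to the SVM other than the majority vote. Finally, we do not know the corresponding rates for noisy data or for soft-margin parameters $C<1$.
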